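\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\EGL}{\mathsf{Energy_L}}
\newcommand{\EGLU}{\mathsf{Energy_{LU}}}
\newcommand{\AEL}{\mathsf{AvgEnergy_L}}
\newcommand{\Par}{\mathsf{Parity}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\core}{\mathrm{Core}}
\newcommand{\drain}{\mathrm{Drain}}
\newcommand{\up}{\mathrm{Up}}
\newcommand{\down}{\mathrm{Down}}
\newcommand{\stab}{\mathrm{Stab}}
\newcommand{\rest}{\mathrm{Rest}}
\newcommand{\capa}{\mathit{cap}}

\title{Bounded on Average:\\ Thresholds in Average-energy Games with\\ Parity Conditions, Chance, or Several Resources}
\author{Claude}
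\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a lower-bounded average-energy game, a player must keep a resource level non-negative and its long-run average below a threshold. Larsen, Laursen, and Zimmermann proved that the existence of an achievable threshold is decidable in doubly-exponential time. We show that this problem is polynomial-time equivalent to solving mean-payoff games, even if a parity condition with arbitrarily many colors must be satisfied as well. By the recent algorithms for mean-payoff games, it is thus solvable in polynomial time. With $n$ vertices, $d$ colors, and absolute weights at most $W$, the threshold $(2dn+1)W$ is achievable whenever any threshold is. This is optimal up to a constant factor.

We then turn to stochastic arenas, with one resource and no parity condition, where a bounded average may require unbounded levels. We ask for a threshold that holds in expectation after every history, or for an average that is almost surely finite. Both problems are polynomial-time Turing equivalent to simple stochastic games.

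Finally, for non-stochastic arenas with several resources, the existence of a threshold is \textsc{2ExpTime}-complete, with or without a parity condition.
\end{abstract}

\section{Introduction}

A controller that manages a tank or a battery must never let it run dry, and should not keep it needlessly full. Average-energy games~\cite{BMRLL} model this task. Player~$0$ (the controller) and Player~$1$ (the environment) move a token through a weighted graph, and the sum of the weights seen so far is the energy level. Player~$0$ has to keep the level non-negative and its long-run average below a threshold. Before optimizing the threshold, a designer wants to know whether any threshold can be met. The main theorem of Larsen, Laursen, and Zimmermann~\cite{LLZ} places this question in \textsc{2ExpTime}.

Usually, a controller also has a functional specification, given by a parity condition. As an example, let Player~$0$ own two vertices, one with a self-loop of weight $1$ and one with a self-loop of weight $-1$. She can travel between them for free through a third vertex, which the specification allows her to visit only finitely often. By alternating between the loops, she keeps the level in $\{0,1\}$. By settling in one of them, she satisfies the specification and bounds the level from below or from above, as she prefers. Yet she cannot satisfy all three requirements together, so they cannot be checked one at a time.

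\medskip\noindent\textbf{Our contribution.}
Our main result (Theorem~\ref{thm:main}) decides the existence of a threshold, in the presence of an arbitrary parity condition, by solving two mean-payoff games of polynomial size. This gives membership in $\textsc{NP}\cap\textsc{coNP}$ by classical results~\cite{ZP}, and in \textsc{P} by recent ones~\cite{Comin}. The proof also gives an explicit threshold, which the argument of~\cite{LLZ} does not, and this threshold is asymptotically optimal (Theorem~\ref{thm:tight}).

Next, we add random vertices instead of a parity condition. The approach of~\cite{LLZ} is to turn a bounded average into a bounded level, and this is no longer possible. We study two formulations, which both specialize to the original problem when there are no random vertices. Both are equivalent to simple stochastic games (Theorem~\ref{thm:stoch}).

Finally, we settle the extension to several resources proposed in~\cite{LLZ}. In non-stochastic arenas, doubly-exponential time suffices for any number of resources and colors, and this is optimal (Theorem~\ref{thm:multi}).

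\medskip\noindent\textbf{Related work.}
The proof in~\cite{LLZ} reduces the existence of a threshold to the existence of a capacity, studied in~\cite{JLR}. To our knowledge, the best bound obtainable from later work is pseudo-polynomial time, via the bounding games of Jurdzi\'nski, Lazi\'c, and Schmitz~\cite{JLS}. Colcombet et al.~\cite{CJLS} handle energy parity games in pseudo-polynomial time when the numbers of resources and colors are fixed. If the threshold is part of the input, lower-bounded average-energy games are \textsc{ExpSpace}-hard and in \textsc{2ExpTime}, and they are undecidable with several resources~\cite{BHMRZ}.

We use several known ideas. Letting Player~$1$ flip the sign of the weights at a price is the one-dimensional case of perfect half space games~\cite{CJLS}; such flips also occur in the reduction of parity games with weights to energy parity games~\cite{SWZ}. Recording the largest color since an event is familiar from pushdown games~\cite{Wal}, and colors are encoded as signed powers in~\cite{Jur}. Our good cycles, and the perturbed weights that detect them, come from the good-for-energy strategies of Chatterjee and Doyen~\cite{CD}. In stochastic arenas, treating chance as hostile for the lower bound is standard~\cite{BKN}, as is alternating between attempts and recharging phases~\cite{MSTW}.

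\section{Definitions}

An \emph{arena} $\A=(V,V_0,V_1,E,v_I)$ is a finite directed graph in which every vertex has a successor, with an initial vertex $v_I$. Player~$i$ picks the successor at the vertices in $V_i$. A \emph{play} is an infinite path, starting in $v_I$ unless stated otherwise. A \emph{strategy} selects a successor for every play prefix that ends in a vertex of its player. It is \emph{positional} if only the last vertex matters. Plays and prefixes that follow a strategy are \emph{consistent} with it. Player~$0$ \emph{wins} a set of plays if she has a strategy all of whose consistent plays belong to the set.

A set $X\subseteq V$ is \emph{closed} if each of its vertices in $V_0$ has a successor in $X$, and each of its other vertices has all successors in $X$. Unions of closed sets are closed, so every set $S$ has a largest closed subset $\core(S)$, computable in polynomial time. We write $\A[X]$ for the restriction of $\A$ to $X$.

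We equip $\A$ with weights $w\colon E\to\mathbb{Z}$, written in binary, and colors $\Omega\colon V\to\{0,\dots,d-1\}$. Let $n=|V|$, and let $W\ge1$ bound the absolute weights. As usual, we may assume $d\le n+1$. The \emph{level} $\EL(x)$ of a finite path $x$ is the sum of its weights. For a play $v_0v_1\cdots$ we put $c_i=\EL(v_0\cdots v_i)$. If an initial level is specified, it is added to every $c_i$. The \emph{average} of the play is $\limsup_{k}\frac1k\sum_{i<k}c_i$. A play belongs to
\begin{itemize}
\item $\EGL$ if $c_i\ge0$ for all $i$, and to $\EGLU(\capa)$ if $0\le c_i\le\capa$ for all $i$;
\item $\AEL(t)$ if it is in $\EGL$ and its average is at most $t$;
\item $\Par$ if the largest color it sees infinitely often is even;
\item $\Rec$ if it is \emph{recurrent}, i.e., some level occurs infinitely often.
\end{itemize}
In a \emph{mean-payoff game}, Player~$0$ wants $\liminf_k c_k/k\ge0$. In an \emph{energy game}, she wants $\EGL$ for a given initial level.

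\begin{fact}[\cite{EM}]\label{f:mp}
The vertices of a mean-payoff game split into the winning regions of the two players. Player~$0$ has a positional strategy under which all cycles reachable from her region are non-negative. Player~$1$ has one under which all cycles reachable from his region are negative.
\end{fact}

\begin{fact}[\cite{BFLMS}]\label{f:en}
Energy games and mean-payoff games reduce to each other in polynomial time. If Player~$0$ wins an energy game, she does so positionally.
\end{fact}

\begin{fact}[{\cite[Theorem~1]{Comin}, refining an algorithm by OpenAI}]\label{f:p}
Mean-payoff games can be solved in deterministic polynomial time.
\end{fact}

Fact~\ref{f:p} comes from a recent preprint. We use it only for the statement that Problem~\ref{p:par} is in \textsc{P}.

The \emph{decomposition} of a path is obtained by scanning it and cutting out a simple cycle whenever a vertex repeats. What is left at any moment is a simple path, the \emph{remainder}. In particular, a path without negative cycles has weight at least $-(n-1)W$. A cycle is \emph{good} if its weight is positive, or if its weight is zero and its largest color is even. Otherwise, it is \emph{bad}.

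\begin{lemma}\label{l:dec}
A recurrent play satisfies $\Par$ if all cycles of its decomposition are good, and violates $\Par$ if all of them are bad.
\end{lemma}
\begin{proof}
The cycle weights are all non-negative or all non-positive, and the remainder has bounded weight. By recurrence, almost all cycles thus have weight zero. All but at most $n-1$ steps of the play are eventually cut out. So the largest color seen infinitely often is the largest color of infinitely many cycles, and hence of one with weight zero.
\end{proof}

\section{Finding Bounds in Average-energy Parity Games}\label{s:par}

We begin with the following problem. The case $d=1$ is the problem of~\cite{LLZ}.

\begin{problem}\label{p:par}
Existence of a threshold under a parity condition.\\
\textbf{Input:} An arena $\A$, weights $w$, and colors $\Omega$.\\
\textbf{Question:} Does Player~$0$ win $\AEL(t)\cap\Par$ for some $t\in\mathbb{N}$?
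\end{problem}

\begin{theorem}\label{thm:main}
Problem~\ref{p:par} can be decided in polynomial time with two calls to a solver for mean-payoff games, and it is at least as hard as these games. By Fact~\ref{f:p}, it is in \textsc{P}. On every positive instance, Player~$0$ wins $\EGLU((2dn+1)W)\cap\Par$, so the threshold $(2dn+1)W$ suffices.
\end{theorem}

The first game finds the vertices from which Player~$0$ can satisfy the parity condition while confining the level to some interval. The second one checks that she can start from level zero.

\subsection{Confining the Level}

In the \emph{flip game} $\F$, Player~$1$ announces a direction $s$ in which Player~$0$ has to push the level. He may reverse it after every move. A reversal is scored by the largest color $q$ seen since the previous one, and this score outweighs everything else. Put
\[
N=4dn,\qquad \kappa(q)=(-N)^q,\qquad M=3N^d,\qquad M'=2NMW .
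\]
For every $v\in V$, $q\in\{0,\dots,d-1\}$, and $s\in\{1,-1\}$, the mean-payoff game $\F$ has a \emph{position} $(v,q,s)$, owned by the owner of $v$, and a \emph{checkpoint} $[v,q,s]$, owned by Player~$1$. Thus it has $N$ vertices. Its edges are as follows, where $(v,v')\in E$.
\[
\begin{array}{lll}
\text{move:} & (v,q,s)\to[v',\max\{q,\Omega(v')\},s] & \text{of weight } M s\, w(v,v')+\kappa(\Omega(v')),\\[2pt]
\text{keep:} & [v,q,s]\to(v,q,s) & \text{of weight } 0,\\[2pt]
\text{flip with label $q$:} & [v,q,s]\to(v,0,-s) & \text{of weight } M'\kappa(q).
\end{array}
\]
The moves of a path in $\F$ form a path in $\A$, its \emph{projection}.

A non-empty sum of at most $N$ terms $\kappa(q)$ has absolute value at most $N^d$. It is positive if the largest $q$ is even, and negative otherwise. Since $M>N^d$ and $M'>NMW+N^d$, no simple cycle of $\F$ has weight zero, and the following holds.
\begin{itemize}
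\item[(C1)] A simple cycle with a flip is positive if, and only if, its largest flip label is even.
\item[(C2)] A simple cycle without flips has a constant sign $s$. It is positive if, and only if, its projection is good with respect to the weights $sw$.
\end{itemize}

\begin{lemma}\label{l:flip}
Let $\rho'$ be an infinite path in $\F$ with a recurrent projection $\rho$. If all simple cycles formed by edges of $\rho'$ are positive, then $\rho\in\Par$. If they are all negative, then $\rho\notin\Par$.
\end{lemma}
\begin{proof}
Suppose that $\rho'$ has infinitely many flips. They cut $\rho$ into blocks, and each label after the first is the largest color of its block. So the largest color $q$ seen infinitely often in $\rho$ is also the largest label seen infinitely often in $\rho'$. The edges used infinitely often form a strongly connected graph. It contains a flip with label $q$, and hence a simple cycle through this flip. Now (C1) gives the claim.

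Otherwise, a suffix of $\rho'$ has no flips and a constant sign $s$. Give the moves the weights $sw$, give the keep edges weight zero, and color each vertex of $\F$ by its first component. The suffix is then recurrent, and the claim follows from (C2) and Lemma~\ref{l:dec}.
\end{proof}

Let $X$ be the set of those $v\in V$ for which Player~$0$ wins $\F$ from $(v,0,1)$, and let $B=dnW$.

\begin{lemma}\label{l:X}
From every $v\in X$, Player~$0$ can enforce $\Par$ while keeping the level in $[-B,B]$. From every $v\notin X$, Player~$1$ can enforce that the play is not in $\Rec\cap\Par$.
\end{lemma}
\begin{proof}
If $v\notin X$, Player~$1$ simulates $\F$ from $(v,0,1)$ with his strategy from Fact~\ref{f:mp}, and Lemma~\ref{l:flip} applies.

If $v\in X$, Player~$0$ simulates $\F$ from $(v,0,1)$ with her strategy from Fact~\ref{f:mp}. She resolves the checkpoints herself, so that at every position $s=1$ if the level in $\A$ is at most $0$, and $s=-1$ if it is positive. All simple cycles formed by the simulated edges are positive.

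Consider a maximal segment of the simulation without flips, and let $s$ be its sign. By (C2), its cycles are non-negative with respect to $sw$. There are only $dn$ positions with sign $s$. So, between any two positions of the segment, $s$ times the level drops by at most $(dn-1)W$. A segment with $s=1$ starts at a level of at least $-W$, so the levels at its positions lie in $[-B,0]$. A segment with $s=-1$ starts at a level of at most $W$, so the levels at its positions lie in $[1,B]$. The play in $\A$ therefore stays in $[-B,B]$. In particular it is recurrent, and it satisfies $\Par$ by Lemma~\ref{l:flip}.
\end{proof}

Thus $X$ is exactly the set of vertices from which Player~$0$ wins $\Rec\cap\Par$. This objective does not depend on finite prefixes. Hence $X$ is closed, and no strategy that wins it ever leaves $X$.

\subsection{Starting from Level Zero}

Assume $v_I\in X$. Let $\St$ be the energy game on $\A[X]$ with weights $Mw(v,v')+\kappa(\Omega(v'))$ and initial level $N^d$. As above, good simple cycles of $\A[X]$ are positive in $\St$, and bad ones are negative. Moreover, the level in $\St$ after a simple path $x$ lies between $M\cdot\EL(x)$ and $M\cdot\EL(x)+2N^d$. So it is non-negative if, and only if, $\EL(x)\ge0$.

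\begin{lemma}\label{l:start}
\begin{enumerate}
\item If Player~$0$ wins $\St$, she has a strategy in $\A[X]$ whose plays are in $\EGL$ and have only good cycles in their decomposition.
\item If Player~$0$ wins $\EGL\cap\Rec\cap\Par$ in $\A[X]$, she wins $\St$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take a positional winning strategy for $\St$. It allows no reachable cycle that is negative in $\St$, so all cycles that are cut out are good. The remainder of a consistent prefix is a consistent simple path from $v_I$, and thus has a non-negative level in $\A$. Putting the good cycles back does not decrease the level.

(2) Consider the finite game on $\A[X]$ that stops when a vertex first repeats. Player~$0$ wins it if all levels before the last step are non-negative and the closed cycle is good. One of the players has a winning strategy. This player can use it in an infinite play by always applying it to the current remainder.

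Suppose it is Player~$1$, and let him play in this way against the assumed strategy of Player~$0$. As long as no remainder has had a negative level, all cycles cut out are bad, and so have non-positive weight. A first negative remainder would therefore violate $\EGL$. So all cycles of the play are bad, and Lemma~\ref{l:dec} contradicts $\Rec\cap\Par$.

Hence it is Player~$0$. In her plays, all remainders have non-negative levels and all cycles cut out are good. So the level in $\St$ is never negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that the following statements are equivalent.
\begin{enumerate}
\item[(a)] Player~$0$ wins $\AEL(t)\cap\Par$ for some $t$.
\item[(b)] Player~$0$ wins $\EGL\cap\Rec\cap\Par$.
\item[(c)] $v_I\in X$, and Player~$0$ wins $\St$.
\item[(d)] Player~$0$ wins $\EGLU(2B+W)\cap\Par$.
\end{enumerate}
Non-negative levels with a finite average do not tend to infinity, so (a) implies (b). A strategy for (b) stays in $X$, so Lemma~\ref{l:start}(2) gives (c). Clearly, (d) implies (a).

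Assume (c). Player~$0$ follows the strategy of Lemma~\ref{l:start}(1) until the level is at least $B$. If this never happens, the level stays in $[0,B]$, and $\Par$ holds by Lemma~\ref{l:dec}. Otherwise, the play reaches a vertex of $X$ with a level in $[B,B+W]$. She then switches to the strategy of Lemma~\ref{l:X}, which enforces $\Par$ and keeps the level in $[0,2B+W]$. This proves (d).

The games $\F$ and $\St$ have at most $4dn$ vertices, and their weights have $O(d\log N+\log W)$ bits. By Fact~\ref{f:en}, checking (c) amounts to solving two mean-payoff games of polynomial size. Hardness for mean-payoff games was observed in~\cite{LLZ}; it also follows from the case $k=1$ of the construction at the end of Section~\ref{s:multi}.
\end{proof}

\subsection{A Matching Lower Bound}

The factor $d$ in the threshold cannot be avoided. For odd $d$ with $3\le d\le n/2$, the following bound is of order $dnW$.

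\begin{theorem}\label{thm:tight}
For every $W\ge1$ and every odd $d$ with $3\le d\le n-2$, there is an instance of Problem~\ref{p:par} with $n$ vertices, $d$ colors, and absolute weights at most $W$ whose least achievable threshold is $\frac12(d-1)(n-d-1)W$.
\end{theorem}
\begin{proof}
Let $k=(d-1)/2$ and $\ell=n-d-1$. Player~$0$ owns the initial vertex $p$ and $u_0,\dots,u_\ell$. Player~$1$ owns $a$, $x_1,\dots,x_k$, and $y_1,\dots,y_{k-1}$. There is a loop of weight $W$ at $p$, and a path $u_0\to\dots\to u_\ell$ whose edges have weight $-W$. The other edges have weight zero:
\[
p\to a,\quad a\to a,\quad a\to u_0,\qquad u_\ell\to x_j\to p\ \ (j\le k),\qquad x_j\to y_j\to u_0\ \ (j<k).
\]
We set $\Omega(u_0)=2$, $\Omega(x_j)=2j-1$, and $\Omega(y_j)=2j+2$. All other vertices have color $0$. A \emph{round} lasts from leaving $a$ until the next visit to $p$.

Player~$0$ can charge to level $k\ell W$ at $p$, and pick $x_i$ after the $i$-th traversal of the path in a round. A round then has $i\le k$ traversals, and its largest color is $2i$. So she wins $\EGLU(k\ell W)\cap\Par$.

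Suppose that she wins with a threshold $t<k\ell W$. She must always leave $p$ eventually. She must reach $a$ with a level of at most $t$, since Player~$1$ can stay there. Hence every round has at most $k-1$ traversals. Let Player~$1$ always leave $a$ at once. When she picks $x_j$ after the $i$-th traversal of a round, he moves to $y_j$ if $j\le i$, and to $p$ otherwise. So every round ends with a choice $j>i$. Its color $2j-1$ is odd and exceeds all other colors of the round, which are at most $2i$. Thus the play violates $\Par$, a contradiction.
\end{proof}

\section{Finding Bounds in Stochastic Average-energy Games}

In this section there are no colors. A \emph{stochastic arena} has a third kind of vertex, at which the successor is drawn from a given rational distribution that is positive on all outgoing edges. Consistent prefixes may use any of these edges. The \emph{hostile version} of the arena hands the random vertices to Player~$1$.

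A strategy of Player~$0$ is \emph{safe} if all consistent prefixes have non-negative levels. It \emph{meets} the threshold $t$ if it is safe and, after every consistent prefix and against every strategy of Player~$1$, the subsequent levels $c_0,c_1,\dots$ satisfy $\limsup_k\frac1k\sum_{i<k}\Ex[c_i]\le t$.

\begin{problem}\label{p:exp}
Existence of a threshold in expectation, after every history.\\
\textbf{Input:} A stochastic arena $\A$ and weights $w$.\\
\textbf{Question:} Does some strategy of Player~$0$ meet some threshold $t\in\mathbb{N}$?
\end{problem}

\begin{problem}\label{p:as}
Almost-sure finiteness of the average.\\
\textbf{Input:} A stochastic arena $\A$ and weights $w$.\\
\textbf{Question:} Does some safe strategy make the average finite with probability one, against every strategy of Player~$1$?
\end{problem}

Without random vertices, both are the problem of~\cite{LLZ}. For Problem~\ref{p:as}, this follows from the equivalence of (a) and (b) above.

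A \emph{simple stochastic game} is a stochastic arena with a winning and a losing sink. One asks whether Player~$0$ can reach the winning sink with probability greater than $\frac12$. This problem is in $\textsc{NP}\cap\textsc{coNP}$, and one may assume that from every vertex a sink is reached almost surely under all strategies~\cite{Condon}.

\begin{theorem}\label{thm:stoch}
Problems~\ref{p:exp} and~\ref{p:as} are polynomial-time Turing equivalent to simple stochastic games. In particular, they are in $\textsc{NP}\cap\textsc{coNP}$.
\end{theorem}

Our algorithms only need to find the vertices of non-negative value in stochastic mean-payoff games. This task reduces to simple stochastic games~\cite{AM}. By the preprint~\cite{OAI}, it can be solved in deterministic quasi-polynomial time, and then so can both problems.

\subsection{Stable Vertices}

Let $D\neq\emptyset$ be closed. For $v\in D$, let $g(v)$ be the value of the stochastic mean-payoff game on $\A[D]$ in which Player~$0$ \emph{minimizes} the expected mean weight. Both players have optimal positional strategies in this game~\cite{LL}. Let $\gamma=\max_v g(v)$.

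For $f\in\mathbb{R}^D$, let $\Phi(f)(v)$ be the minimum, maximum, or expectation of $w(v,v')+f(v')$ over the successors $v'\in D$, for $v$ in $V_0$, in $V_1$, or random, respectively. By Kohlberg's theorem~\cite{Kohlberg}, there is an $h\in\mathbb{R}^D$ such that
\[
\Phi(h+\lambda g)=h+(\lambda+1)g\qquad\text{for all }\lambda\ge0 .
\]
Adding a constant, we may assume that $h$ takes values in some interval $[0,H]$. The \emph{drift} of a step is the conditional expected increase of $c_i+h(v_i)$. In $\A[D]$, we obtain the following.
\begin{itemize}
\item[(D1)] Player~$0$ has a positional strategy under which every step has drift at most $\gamma$.
\item[(D2)] From a vertex of value $\gamma$, Player~$1$ has a strategy under which every step has drift at least $\gamma$.
\end{itemize}
For (D1), take $\lambda=0$. For (D2), let $g(v)=\gamma$. If $v$ is random or in $V_0$, letting $\lambda$ grow shows that all its successors in $D$ have value $\gamma$, and $\lambda=0$ gives the bound on the drift. If $v\in V_1$, some successor attains the maximum for infinitely many $\lambda$. It has value $\gamma$ and gives drift $\gamma$.

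A closed set is \emph{draining} if it is empty or has $\gamma<0$. Every closed set $X$ has a largest draining subset $\drain(X)$. To compute it, start with $D=X$, and repeatedly replace $D$ by the core of the set of vertices that have negative value in $\A[D]$. The limit is draining. No draining subset ever loses a vertex, because Player~$0$ can stay inside it.

For closed $X$, we define two further sets using the hostile version of $\A[X]$.
\begin{itemize}
\item $\up(X)$ is the winning region of Player~$0$ in the mean-payoff game with weights $w$.
\item $\down(X)$ is her winning region for the weights $-w$, after every vertex of $\drain(X)$ has been turned into a sink with a loop of weight zero.
\end{itemize}
Start with $X=V$, and replace $X$ by $\core(\up(X)\cap\down(X))$ until nothing changes. We call the result $\stab(\A)$. Computing it takes polynomially many oracle calls.

\begin{lemma}\label{l:nec}
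If a strategy $\sigma$ meets a threshold $t$, from any initial vertex and level, then all prefixes consistent with $\sigma$ stay in $\stab(\A)$.
\end{lemma}
\begin{proof}
Let $R$ be the set of last vertices of consistent prefixes. Let $R_\infty\subseteq R$ contain those that are reached with arbitrarily large levels. Both sets are closed; for $R_\infty$, this uses that a vertex has finitely many successors. Let $C\ge0$ bound the levels at vertices outside $R_\infty$.

We claim that $R_\infty$ is draining. Otherwise, (D2) applies to $D=R_\infty$ with $\gamma\ge0$, from some vertex $v$. Take a consistent prefix that ends in $v$ with a level $c_0>C+W$. Let Player~$1$ follow (D2) until the first time $T$ with $c_T\le C+W$, or forever if there is none. Up to and including time $T$, the level exceeds $C$, so the play stays in $R_\infty$. Hence $c_i+h(v_i)$, stopped at $T$, is a submartingale, and $\Ex[c_{\min\{i,T\}}]\ge c_0-H$. Safety gives $c_{\min\{i,T\}}\le c_i+C+W$. So $\Ex[c_i]\ge c_0-H-C-W$ for all $i$. As $c_0$ can be arbitrarily large, this contradicts the threshold $t$.

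Now let $X\supseteq R$ be closed, so that $R_\infty\subseteq\drain(X)$. From every vertex of $R$, continuing with $\sigma$ keeps the level non-negative, and keeps it at most $C$ until $\drain(X)$ is reached. So $R\subseteq\up(X)\cap\down(X)$. As $R$ is closed, it survives every step of the iteration.
\end{proof}

\begin{lemma}\label{l:suf}
Let $X=\stab(\A)$ and $v\in X$. Suppose that Player~$0$ wins the energy game on the hostile version of $\A[X]$ from $v$ with an initial level $c\le nW$; this always holds for $c=nW$. Then, from $v$ and $c$, she has a strategy in $\A[X]$ that meets some threshold $t$ and makes the average at most $t$ almost surely.
\end{lemma}
\begin{proof}
We have $\up(X)=\down(X)=X$. Let $D=\drain(X)$. Fact~\ref{f:mp} gives positional strategies $\tau_+$ and $\tau_-$ in $\A[X]$ such that $\tau_+$ allows no negative cycle, and $\tau_-$ allows no positive cycle outside $D$. In particular, $\tau_+$ wins the energy game with initial level $nW$. Let $\tau_D$ be the strategy from (D1) for $D$.

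Player~$0$ follows her strategy for the energy game until the level is at least $nW$. From then on, she uses $\tau_+$ whenever the level is below $nW$. At all other times, she uses $\tau_D$ in $D$ and $\tau_-$ outside $D$.

After the initial phase, a maximal segment with levels below $nW$ starts at a level of at least $(n-1)W$ and loses at most $(n-1)W$. So the strategy is safe. A maximal segment with levels of at least $nW$ starts at a level of at most $(n+1)W$. It gains at most $(n-1)W$ while outside $D$, and once it is in $D$, it remains there. Consequently, whenever $c_i>2nW$, the play is in $D$ and follows $\tau_D$. If $D=\emptyset$, we are done.

Otherwise, we use an exponential drift argument, as in~\cite{Hajek}. Take $\gamma<0$, $h$, and $H$ for $D$, extend $h$ by zero, and put $K=W+H$. Choose $\lambda>0$ so small that $2\lambda K\le1$ and $1+2\lambda\gamma+4\lambda^2K^2=\theta^2$ for some $\theta\in(0,1)$. Let
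\[
Z_i=e^{\lambda(c_i+h(v_i))}\qquad\text{and}\qquad b=e^{\lambda(2nW+K)},
\]
and write $\Ex_i$ for the expectation conditioned on the play up to time $i$. If $c_i\le2nW$, then $Z_{i+1}\le b$. If $c_i>2nW$, then (D1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give $\Ex_i[Z_{i+1}^2]\le\theta^2Z_i^2$. In both cases,
\[
\Ex_i[Z_{i+1}^2]\le\theta^2Z_i^2+b^2,\qquad\text{and hence}\qquad \Ex_i[Z_{i+1}]\le\theta Z_i+b .
\]
By the second inequality, $\limsup_i\Ex[Z_i]\le b/(1-\theta)$ after every consistent prefix. By the first, the martingale differences $Z_{i+1}-\Ex_i[Z_{i+1}]$ have uniformly bounded variance, so their averages tend to zero almost surely. Summing the second inequality then gives $\limsup_k\frac1k\sum_{i<k}Z_i\le b/(1-\theta)$ almost surely. Since $c_i\le Z_i/\lambda$, every $t\ge b/(\lambda(1-\theta))$ is as required.
\end{proof}

By Lemmas~\ref{l:nec} and~\ref{l:suf}, an instance of Problem~\ref{p:exp} is positive if, and only if, $v_I\in\stab(\A)$ and Player~$0$ wins $\EGL$ in the hostile version of $\A[\stab(\A)]$.

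\subsection{Almost-surely Finite Averages}

For Problem~\ref{p:as}, Player~$0$ may pass through unstable vertices, provided that she eventually settles down. We first show that she loses if there is nowhere to settle.

\begin{lemma}\label{l:trial}
Let $\stab(\A)=\emptyset$. Against every safe strategy, from any initial vertex and level, Player~$1$ can make the average infinite almost surely.
\end{lemma}
\begin{proof}
Fix $L\in\mathbb{N}$. A \emph{trial} against a safe strategy $\sigma$ consists of a strategy of Player~$1$ and a bounded stopping time $T\ge1$ such that the \emph{gain} $\sum_{i<T}(c_i-L)$ has expectation at least $1$.

Trials exist. By Lemma~\ref{l:nec}, $\sigma$ does not meet $L$. So there are a consistent prefix $x$ and a strategy $\pi$ of Player~$1$ for which the expected gain of the $k$ steps after $x$ is unbounded from above in $k$. Player~$1$ follows $x$, and stops if a random move deviates from it. Otherwise, he continues with $\pi$ for $k$ steps. The first part loses at most $L|x|$, and the second is reached with positive probability. So a suitable $k$ gives a trial.

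The bound on $T$ can be chosen independently of $\sigma$ and of the start. From a level above $L$, take $T=1$. Only finitely many other pairs of a vertex and a level remain. For each of them, the safe strategies form a closed, hence compact, subset of a product of finite sets. A trial with $T\le\ell$ works against all strategies that agree with $\sigma$ during the first $\ell$ steps. So finitely many trials suffice.

Player~$1$ now plays one trial after another, each against the current continuation of $\sigma$. Count the gain of a trial that starts above $L$ as $1$, which is at most its true gain. The counted gains are uniformly bounded and have conditional expectation at least $1$. By the strong law for martingales, their sum tends to infinity almost surely. So almost surely, at the end of some trial, the mean level of the entire play so far exceeds $L$. At that point, he continues with $L+1$ in place of $L$.
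\end{proof}

Let $X$ be closed, and put $U_1=X$. As long as $Y_j=\stab(\A[U_j])$ is non-empty, let $P_j$ be the set of vertices from which Player~$0$ could force a visit to $Y_j$ in $\A[U_j]$ if she also controlled the random vertices. Put $U_{j+1}=U_j\setminus P_j$. By induction, only Player~$1$ can leave $U_j$ in $\A[X]$, and he is never forced to. So $\A[U_j]$ is indeed a stochastic arena, unless it is empty. Let $\rest(X)$ be the last, possibly empty, set $U_j$.

Start with $X=V$, and replace $X$ by $\core(\up(X)\setminus\rest(X))$ until nothing changes. Call the result $X^*$. Again, polynomially many oracle calls suffice.

\begin{lemma}\label{l:as}
An instance of Problem~\ref{p:as} is positive if, and only if, $v_I\in X^*$ and Player~$0$ wins $\EGL$ in the hostile version of $\A[X^*]$.
\end{lemma}
\begin{proof}
Let $\sigma$ witness a positive instance, and let $R$ be the closed set of vertices it can reach. Suppose $R\subseteq X$. Safety gives $R\subseteq\up(X)$. If $R$ met $U=\rest(X)$, Player~$1$ could reach $U$ with positive probability and then apply Lemma~\ref{l:trial} in $\A[U]$, a contradiction. So $R\subseteq X^*$ by induction, and $\sigma$ wins the energy game.

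Conversely, we have $\up(X^*)=X^*$, and the sets $P_j$ for $X^*$ partition $X^*$. Let $\tau_+$ be a positional strategy in $\A[X^*]$ that allows no negative cycle. At each vertex of $P_j\setminus Y_j$ that is random or in $V_0$, designate an edge that decreases the number of steps needed to force a visit to $Y_j$. Let $m=n(n+2)W$.

Player~$0$ follows her strategy for the energy game until the level is at least $m$. Then she starts an \emph{attempt}. In $P_j\setminus Y_j$, she takes the designated edges. On arriving in $Y_j$, she starts the strategy of Lemma~\ref{l:suf} for $\A[U_j]$, pretending that the current level is $nW$, and follows it while the play stays in $Y_j$. The attempt \emph{fails} if a random vertex of some $P_j\setminus Y_j$ does not take its designated edge. In that case, she uses $\tau_+$ until the level is at least $m$, and starts a new attempt.

Until an attempt fails, the index $j$ of the current set $P_j$ never increases, and it decreases whenever $Y_j$ is left. Hence an attempt enters each $Y_j$ at most once, and takes at most one step from every other vertex. A stay in $Y_j$ loses at most $(n+1)W$, including the step that leaves it. So an attempt loses at most $n(n+1)W$, and $\tau_+$ then loses at most $(n-1)W$. Thus the strategy is safe.

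Let $p$ be the least transition probability. Whatever happened before, an attempt never fails with probability at least $p^n$. So almost surely there are finitely many attempts. Then the level eventually stays below $m$, or the play eventually stays in some $Y_j$. There are countably many prefixes after which such a final stay can begin. After each of them, staying forever with an infinite average has probability zero by Lemma~\ref{l:suf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Lemmas~\ref{l:nec}, \ref{l:suf}, and~\ref{l:as} reduce both problems to simple stochastic games, and $\textsc{NP}\cap\textsc{coNP}$ is closed under polynomial-time Turing reductions.

Conversely, take a simple stochastic game that reaches a sink almost surely, and give its edges weight zero. Add a new initial vertex $a\in V_0$ with a loop of weight $1$ and an edge of weight $0$ to a new random vertex $r$. With probability $\frac12$ each, $r$ takes a loop of weight $1$ or an edge of weight $-1$ to the old initial vertex. The only edge of each former sink leads to $a$. It has weight $-1$ for the winning sink and $1$ for the losing sink. So a tour from $a$ through $r$ back to $a$ has expected weight $1-2q$, where $q$ is the probability of passing through the winning sink.

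If Player~$0$ can ensure $q>\frac12$, then $V$ is draining. She also wins the energy game by staying at $a$, and $\up(V)=V$. Hence $\stab(\A)=V$, and both instances are positive by Lemma~\ref{l:suf}.

Otherwise, note that every non-empty closed set contains $a$, and that $a$ has non-negative value in it. So $\drain(X)=\emptyset$ for every closed $X$. The positive loops at $a$ and $r$ then give $a\notin\down(X)$. Hence $\stab(\A)=\emptyset$, and both instances are negative by Lemmas~\ref{l:nec} and~\ref{l:trial}.
\end{proof}

In the positive instances just constructed, no strategy bounds the level, because of the loops at $a$ and $r$. So the equivalence of thresholds and capacities from~\cite{LLZ} fails in stochastic arenas.

\section{Finding Bounds in Multi-dimensional Average-energy Games}\label{s:multi}

We return to colored arenas without random vertices, now with weights $w\colon E\to\mathbb{Z}^k$. The lower bound, the capacity, and the threshold apply to each of the $k$ components.

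\begin{problem}\label{p:multi}
Existence of a threshold for several resources.\\
\textbf{Input:} An arena $\A$, weights $w\colon E\to\mathbb{Z}^k$, and colors $\Omega$.\\
\textbf{Question:} Does Player~$0$ win $\AEL(t)\cap\Par$ for some $t\in\mathbb{N}$?
\end{problem}

\begin{theorem}\label{thm:multi}
Problem~\ref{p:multi} is \textsc{2ExpTime}-complete. It is \textsc{ExpTime}-complete if $k\ge2$ and $d$ are fixed. Both lower bounds hold for $d=1$.
\end{theorem}

We refine the representatives used in~\cite{LLZ} so that they preserve the parity condition.

\begin{lemma}\label{l:multi}
If Player~$0$ wins $\AEL(t)\cap\Par$, then she wins $\EGLU(\capa)\cap\Par$ for some $\capa$.
\end{lemma}
\begin{proof}
Let $\sigma$ be winning. Call a prefix \emph{low} if it is consistent with $\sigma$ and the components of its level sum to at most $kt$. The prefix $v_I$ is low, and every consistent play has infinitely many low prefixes. An \emph{excursion} of a low prefix $x$ is a non-empty $y$ such that $xy$ is low and no prefix strictly between $x$ and $xy$ is low. By K\"onig's Lemma, $x$ has finitely many excursions.

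The \emph{outcome} of $y$ consists of its last vertex, its largest color, and $\EL(xy)$. The \emph{type} of $x$ consists of its last vertex, its level, and the set of outcomes of its excursions. There are finitely many types. Fix a representative of each type that occurs.

Player~$0$ now plays in blocks. She maintains a low prefix $x$, initially $v_I$, that has the same last vertex and level as the real play. In a block, she plays as $\sigma$ does after the representative of the type of $x$, until an excursion of this representative is complete. Then she extends $x$ by one of its own excursions with the same outcome.

Every level of the real play occurs on one of the finitely many excursions of the representatives. So the levels are non-negative and uniformly bounded. The prefixes $x$ converge to a play consistent with $\sigma$, whose blocks have the same largest colors as the real ones. Hence the real play satisfies $\Par$.
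\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By Lemma~\ref{l:multi}, it suffices to decide whether a capacity exists. Use the weights $(w,-w)$ in dimension $2k$, and add a new initial vertex of Player~$0$ with color $1$. It has an edge of weight zero to $v_I$, and a loop that adds $1$ to each of the last $k$ components. To win $\EGL\cap\Par$, she has to leave this loop after some number $\capa$ of iterations, and then win $\EGLU(\capa)\cap\Par$ in $\A$. Multi-dimensional energy parity games with a given initial level are solvable in doubly-exponential time, and in pseudo-polynomial time if the dimension and the number of colors are fixed~\cite{CJLS}. This gives both upper bounds.

Multi-dimensional energy games with a given initial level are \textsc{2ExpTime}-hard~\cite{CS}. In dimension two they are \textsc{ExpTime}-hard, since the weights $(w,-w)$ with initial level $(0,\capa)$ express $\EGLU(\capa)$, which is \textsc{ExpTime}-hard~\cite{BFLMS}. We reduce these games to Problem~\ref{p:multi} in the same dimension, using lossy loops as in~\cite{JLS}.

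Put the initial level on a new initial edge. Replace each edge by a path through $k$ new vertices of Player~$0$, with the original weight on the first edge of the path. The $i$-th new vertex has a loop that subtracts $1$ from component $i$. If Player~$0$ wins the energy game, she can use the loops to reach every original vertex with a minimal level among those that are winning there. By Dickson's Lemma there are finitely many such levels, so she achieves some threshold. Conversely, a strategy that achieves a threshold leaves every loop eventually. Skipping the loops only increases the levels, so she wins the energy game.
\end{proof}

\section{Conclusion}

For one resource, deciding whether the average energy can be bounded is exactly as hard as solving mean-payoff games, even under a parity condition, and the threshold needed in the worst case is of order $dnW$. With random vertices instead of colors, the two formulations studied here are equivalent to simple stochastic games. With several resources and no random vertices, the problem is \textsc{2ExpTime}-complete.

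We have not treated random vertices in combination with colors or with several resources. We also leave open a third stochastic formulation, which asks for a single threshold that the average respects almost surely. By Lemmas~\ref{l:nec} and~\ref{l:suf}, its positive instances lie between those of Problems~\ref{p:exp} and~\ref{p:as}.

\end{document}
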